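# Tight Competitive Ratios for Online Selection Problems via Sequential Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an online selection problem, each arriving customer is either accepted or rejected at a cost, and the accepted customers are served once all decisions are made. Elmachtoub and Levi derived competitive algorithms from cross-monotonic, budget balanced cost sharing schemes. We show that one weaker inequality on sequential prices suffices. For subadditive production costs it is also necessary, as it determines the best deterministic competitive ratio within a factor of 2.

For $N$ unit-demand customers we obtain deterministic polynomial time algorithms that do not know $N$ and are optimal up to constant factors. The ratio improves from $O(\log N)$ to $O(\sqrt{\log N})$ for rooted Steiner tree, Steiner forest, and single-source and multi-commodity rent-or-buy. It improves from $O(\sqrt{\log N})$ to $O(\sqrt{\log N/\log\log N})$ for metric facility location. For economic lot sizing with stationary costs, we prove matching upper and lower bounds for every ratio of backlogging to holding cost.

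## 1. Introduction

A supplier with economies of scale often has to answer a request before knowing which other requests will share its cost. Elmachtoub and Levi [3] modeled this situation as an *online selection problem*. Their main theorem takes a cross-monotonic, $(\beta,\gamma)$-budget balanced, $\alpha$-summable cost sharing scheme and a scalar $c>0$, and gives an algorithm, FairShare, with competitive ratio

$$\max\{1+\gamma c,\ \alpha(N)/c+\gamma\beta\}. \tag{1}$$

In each of their six main applications a gap remains between (1) and their lower bound, and they ask whether it can be closed.

Better cost shares with constant budget balance cannot close these gaps. Roughgarden and Sundararajan [16, Proposition 3.1 and Theorem 4.2] show that such cross-monotonic schemes have, in the worst case, $\alpha(N)=\Omega(\log N)$ for facility location and $\alpha(N)=\Omega(\log^2N)$ for Steiner tree. We therefore strengthen the theorem itself.

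### 1.1. Models

We use the two-phase model of [3]. Selection is online and irrevocable, rejection costs are arbitrary, and production is planned after selection ends. Our bounds do not apply to the variant in which production is also online. In the applications every customer has one unit of demand.

### 1.2. Contributions

We give a deterministic algorithm, *PartialPay*, driven by prices that depend only on earlier customers. The prices need not be cross-monotonic or budget balanced. Theorem 1 bounds the competitive ratio through a single inequality and contains (1) as a special case. Theorem 2 is a converse: for subadditive production costs, some prices bring PartialPay within a factor of 2 of any given deterministic algorithm.

We then construct explicit prices that close all six gaps. For facility location and the four network design problems, our ratios match the lower bounds of [3] up to constant factors.

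For lot sizing we determine how the optimal ratio depends on the quotient of the backlogging and holding costs. The ratio is $\Theta(\sqrt{\log N/\log\log N})$ when the quotient is fixed, and rises to $\Theta(\log N/\log\log N)$ when backlogging is forbidden.

### 1.3. Literature Review

To our knowledge, the bounds of [3] are the best previously known for these six problems with arbitrary rejection costs. Elmachtoub and Levi [4] obtain constant ratios for several problems with uniform per-unit rejection costs, and ratio 2 for submodular production costs. When the network must be built online, Qian et al. [15] and Umboh [17] give $O(\log N)$-competitive prize-collecting algorithms. That order is optimal in their model by Imase and Waxman [7].

Several of our tools have earlier sources.

- Including a request with probability equal to a quotient of two costs is the device of Meyerson [12] and Awerbuch et al. [1]. We use it only inside an expectation.
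- Our facility location prices adapt the radii of Mettu and Plaxton [11] and Pál and Tardos [13] to the widely spaced scales of Fotakis [5].
- Our network design prices use the distance classes of Berman and Coulston [2] and the witness counting of Umboh [17].
- Lemma 8 is a form of a reduction of Kumar et al. [10]. We include a short proof by sampling, in the manner of Gupta et al. [6] and Karger et al. [8].
- The growing groups in our lower bound follow the constructions in [5] and [3].

Section 2 fixes notation. Section 3 presents the algorithm, its analysis and the converse. Section 4 treats the applications, Section 5 proves the lot sizing lower bound, and Section 6 concludes.

## 2. General Model and Notation

Customers $U=\{1,\dots,N\}$ arrive in order. Customer $k$ reveals its requirements and a rejection cost $r_k\in[0,\infty)$. The production cost $P(S)$ of a set $S$ depends only on the requirements of its members. It is finite and nondecreasing, with $P(\emptyset)=0$. It is *subadditive* if $P(S\cup T)\le P(S)+P(T)$ for all $S,T$.

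Write $R(S)=\sum_{k\in S}r_k$. An algorithm that accepts $\mathcal A$ and rejects $\mathcal R$ pays $C(U)=P(\mathcal A)+R(\mathcal R)$. An optimal offline partition $\mathcal A^*,\mathcal R^*$ costs $C^*(U)$. The algorithm is $\rho$-*competitive* if $C(U)\le\rho\,C^*(U)$ on every input. For a randomized algorithm we use the expected cost on an input fixed in advance.

Sets of customers are always ordered by arrival, and $S_{\le k}$ consists of $k$ and its predecessors in $S$. Logarithms have base 2 unless a base is shown.

## 3. Algorithm

A *price scheme* assigns a number $p(k,S)\ge0$ to each customer $k$ of each sequence $S$. This number depends only on $S_{\le k}$, and not on any rejection costs. For $X\subseteq S$ let $p(X,S)=\sum_{k\in X}p(k,S)$. The scheme is $\rho$-*bounded* if

$$P(S)+p(S,S)\le\rho\,\big(P(T)+p(S\setminus T,S)\big)\qquad\text{for all }T\subseteq S,\ |S|\le N. \tag{2}$$

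The algorithm quotes each customer an expected price. A customer who can pay only a fraction of the quote is rejected, but counts to that fraction in later quotes.

> **PartialPay.** When customer $k$ arrives:
> 1. Compute $\pi_k=\mathbb E\,[p(k,Z_{k-1}\cup\{k\})]$, where $Z_{k-1}$ contains each $i<k$ independently with probability $q_i$.
> 2. If $r_k\ge\pi_k$, accept $k$ and set $q_k=1$.
> 3. Otherwise, reject $k$ and set $q_k=r_k/\pi_k$.

No random set is ever drawn, so the algorithm is deterministic.

### 3.1. Analysis

Let $Z$ contain each $k\in U$ independently with probability $q_k$. Then $\mathcal A\subseteq Z$ with probability one.

**Lemma 1.** *For every $X\subseteq U$, $\ \mathbb E[p(Z\cap X,Z)]=\sum_{k\in X}\min\{r_k,\pi_k\}$.*

*Proof.* The event $k\in Z$ is independent of the part of $Z$ that precedes $k$, and that part determines the price of $k$. So $k$ contributes $q_k\pi_k=\min\{r_k,\pi_k\}$. ∎

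**Theorem 1.** *With a $\rho$-bounded price scheme, PartialPay is $\rho$-competitive on inputs with at most $N$ customers.*

*Proof.* We have

$$\begin{aligned}
P(\mathcal A)+R(\mathcal R)&\le\mathbb E[P(Z)+p(Z,Z)]\\
&\le\rho\,\mathbb E[P(Z\cap\mathcal A^*)+p(Z\cap\mathcal R^*,Z)]\\
&\le\rho\,\big(P(\mathcal A^*)+R(\mathcal R^*)\big).
\end{aligned}$$

The first line uses $\mathcal A\subseteq Z$, Lemma 1, and $r_k<\pi_k$ for $k\in\mathcal R$. The second is (2). The third uses the monotonicity of $P$ and Lemma 1. ∎

We usually verify (2) in two parts. A price scheme is $\alpha$-*summable* if

$$p(T,S)\le\alpha P(T),$$

and it is $(\eta,\gamma)$-*recovering* if

$$P(S)\le\eta P(T)+\gamma\,p(S\setminus T,S),$$

in both cases for all $T\subseteq S$ with $|S|\le N$.

**Corollary 1.** *Let $p$ be $\alpha$-summable and $(\eta,\gamma)$-recovering, and let $c>0$. Then PartialPay with prices $p/c$ is $\max\{1+\gamma c,\ \alpha/c+\eta\}$-competitive. For $\eta\ge1$ and $c=\sqrt{\alpha/\gamma}$, this ratio is $\eta+\sqrt{\alpha\gamma}$.*

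*Proof.* The two properties give

$$P(S)+p(S,S)/c\le(\eta+\alpha/c)P(T)+(1+\gamma c)\,p(S\setminus T,S)/c,$$

so Theorem 1 applies. ∎

To recover (1), let $\chi$ satisfy the hypotheses of [3]:

- $\chi(k,S)$ is nonincreasing in $S$;
- $P(S)/\gamma\le\sum_{k\in S}\chi(k,S)\le\beta P(S)$;
- $\sum_{k\in T}\chi(k,T_{\le k})\le\alpha(|T|)P(T)$ in every order, with $\alpha(\cdot)$ increasing.

Put $p(k,S)=\chi(k,S_{\le k})$. For $k\in T\subseteq S$ we have $p(k,S)\le\chi(k,T_{\le k})$, so $p$ is $\alpha(N)$-summable. Moreover,

$$P(S)\le\gamma\sum_{k\in T}\chi(k,T)+\gamma\sum_{k\in S\setminus T}\chi(k,S_{\le k})\le\gamma\beta P(T)+\gamma\,p(S\setminus T,S).$$

Corollary 1 now gives exactly (1).

The rooted Steiner tree problem shows what is gained. Let $p(k,S)$ be the distance from $k$ to the nearest point among the root and its predecessors in $S$. These prices are not budget balanced within a constant. They are $(1,1)$-recovering, since a tree for $T$ extends to $S$ by attaching each other customer to that nearest point. They are $O(\log N)$-summable, since $p(T,S)\le p(T,T)$ and the greedy online tree costs $O(\log N)P(T)$ [7]. The resulting ratio is $O(\sqrt{\log N})$.

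**Corollary 2.** *Let $G$ be nondecreasing and submodular, with $P\le G\le aP$ on sets of at most $N$ customers, where $a\ge1$. Then PartialPay with the marginal prices $p(k,S)=G(S_{\le k})-G(S_{\le k}\setminus\{k\})$ is $2a$-competitive.*

*Proof.* We have $P(S)\le G(S)=p(S,S)$, and submodularity gives $p(T,S)\le G(T)\le aP(T)$. Hence (2) holds with $\rho=2a$. ∎

For $a=1$ this is the ratio of [4]. A standard doubling argument removes the need to know $N$.

**Lemma 2.** *Let $P$ be subadditive, and let $\rho(\cdot)\ge1$ be nondecreasing and unbounded. Suppose that for each $n$ some algorithm is $\rho(n)$-competitive on at most $n$ customers. Then a single algorithm is $4\rho(N)$-competitive for all $N$.*

*Proof.* For $e=0,1,\dots$, let $n_e$ be the largest $n$ with $\rho(n)\le2^e\rho(1)$. In epoch $e$, start the algorithm for $n_e$ afresh and run it on the next $n_e$ customers. The offline cost of each epoch is at most $C^*(U)$. If the last epoch is $e$, subadditivity gives $C(U)\le2^{e+1}\rho(1)C^*(U)$. Finally, $\rho(N)\ge2^{e-1}\rho(1)$, because either $e=0$ or $N>n_{e-1}$. ∎

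### 3.2. A Converse

Say that $P$ has a $\kappa$-*core*, where $\kappa\ge1$, if every $S$ admits weights $\xi_k\ge0$ with $\sum_{k\in S}\xi_k\ge P(S)/\kappa$ and $\sum_{k\in T}\xi_k\le P(T)$ for all $T\subseteq S$.

**Theorem 2.** *Suppose that some online algorithm is $\rho$-competitive on inputs with at most $N$ customers.*

*(a) If it is deterministic and $P$ is subadditive, then a $2\rho$-bounded price scheme exists.*

*(b) If it is randomized and $P$ has a $\kappa$-core, then a $2\kappa\rho$-bounded price scheme exists.*

*Proof.* Fix $\epsilon>0$ and a sequence $S$ of at most $N$ requirements. We generate random rejection costs for $S$ one at a time, independently of the algorithm's coins.

Given the earlier rejection costs, let $a(x)$ be the probability that the algorithm accepts $k$ when $r_k=x$. The input could end at $k$, so

$$x(1-a(x))\le\rho P(S_{\le k}).$$

Hence there is a least integer $j\ge0$ with $a(j\epsilon)\ge1/2$. If $j=0$, set $y_k=r_k=0$. Otherwise set $y_k=(j-1)\epsilon$, and draw $r_k\in\{y_k,y_k+\epsilon\}$ so that $\mathbb E[a(r_k)]=1/2$.

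In both cases, conditional on the earlier rejection costs, $k$ is accepted with probability at least $1/2$, and the expected rejection cost paid for $k$ is at least $y_k/2$. Also $y_k\le2\rho P(S_{\le k})$.

Define $p_\epsilon(k,S)=\mathbb E[y_k]$, which depends only on $S_{\le k}$. Comparing the algorithm with the offline solution that accepts $T$ gives

$$\mathbb E[P(\mathcal A)]+\tfrac12p_\epsilon(S,S)\le\rho\,\big(P(T)+p_\epsilon(S\setminus T,S)+N\epsilon\big).$$

In case (a), the function $a(\cdot)$ takes only the values 0 and 1. We can then generate the input by tossing one fair coin per customer, with heads selecting the larger cost when $j\ge1$. The set $H$ of heads is a uniformly random subset of $S$, and $H\subseteq\mathcal A$. Since $P(H)+P(S\setminus H)\ge P(S)$, we get $\mathbb E[P(\mathcal A)]\ge P(S)/2$.

In case (b), $\mathbb E[P(\mathcal A)]\ge\sum_k\xi_k/2\ge P(S)/(2\kappa)$.

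Thus $p_\epsilon$ satisfies (2) with the claimed factor, up to an additive error that tends to zero with $\epsilon$. All the schemes $p_\epsilon$ lie in the product of the intervals $[0,2\rho P(S_{\le k})]$, which is compact. Each instance of (2) involves finitely many coordinates, so a cluster point as $\epsilon\to0$ satisfies (2) exactly. ∎

Theorem 2 is an existence statement and makes no claim about running time. Under the hypotheses of [3], the weights $\chi(k,S)/\beta$ form a $\beta\gamma$-core. So in that setting, for a given $N$, randomization can improve the competitive ratio by a factor of at most $2\beta\gamma$.

## 4. Applications

Throughout, $N\ge16$ bounds the number of customers. Every production cost below is subadditive, and every ratio is within a constant factor of a nondecreasing unbounded function of $N$. By Lemma 2 we may therefore treat $N$ as known. Running times are discussed in Section 4.4.

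### 4.1. Facility Location

Customers and finitely many facilities lie in a metric space with distance $d$. Facilities have arbitrary nonnegative opening costs. The cost $P(S)$ is the minimum of the total opening cost plus the distances from the customers in $S$ to their nearest open facilities.

Fix an integer $m\ge2$, and call the numbers $m^j$, $j\in\mathbb Z$, *levels*. Let $f_k(t)$ be the least opening cost within distance $t$ of $k$, or $\infty$ if no facility is that close. Let

$$W_k(t)=\{z\in S:\ z\text{ precedes }k,\ d(z,k)\le t/m\}.$$

The price $p(k,S)$ is the least level $t$ such that

$$f_k(t)\le t+mt\,|W_k(t)|. \tag{3}$$

If (3) holds at every level, then a free facility lies at distance zero from $k$, and we set the price to $0$.

**Lemma 3.** *These prices are $(\log_mN+2m^2)$-summable.*

*Proof.* Take a facility of cost $f$ in an optimal solution for $T$. Consider its customers $k$ of positive price, and let $d_k$ be their distances to it. Write $p(k,S)=mt_k$, so that (3) fails at $t_k$.

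If $d_k>t_k/(2m)$, then $p(k,S)<2m^2d_k$.

Group the remaining customers by the value $t=t_k$. The members of a group are pairwise within distance $t/m$, and they satisfy $f_k(t)\le f$. If a group has $g$ members, the failure of (3) for the last of them gives $t+mt(g-1)<f$. Hence $t<f$, and the total price $gmt$ of the group is less than $f+mt$.

The groups with $t\le f/(mN)$ pay at most $f$ altogether. There are at most $\log_mN+2$ other groups, and their terms $mt$ sum to at most $2mf$. So the customers of this facility pay at most

$$(\log_mN+3+2m)f+2m^2\sum_k d_k.$$

Now use $3+2m\le2m^2$ and sum over the facilities. ∎

**Lemma 4.** *These prices are $(m+1,5)$-recovering.*

*Proof.* Open the facilities of an optimal solution for $T$, and all free facilities. Give each $k\in S\setminus T$ the weight $w_k=p(k,S)$. For $k\in T$, let $w_k$ be its service distance rounded up to a level, or $0$ if that distance is $0$. Then $w(T)\le mP(T)$.

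We process $S\setminus T$ in nondecreasing order of weight, and ensure that each processed $k$ has an open facility within $4w_k$. Customers in $T$, and customers of weight $0$, have one within $w_k$ from the start.

Suppose that $k$ has weight $t>0$ and no open facility within $4t$. Let $B=\{z\in S:d(z,k)\le t\}$. By the triangle inequality,

$$\text{no member of $B$ has an open facility within }3t. \tag{4}$$

A customer of weight less than $t$ already has an open facility within $4t/m\le2t$. So every member of $B$ has weight at least $t$. By (4), those of weight exactly $t$ lie in $S\setminus T$, and therefore satisfy (3).

Let $f$ be the least opening cost within $2t$ of $k$. We claim that $f\le w(B)$.

Put $k_0=k$. For $i=0,\dots,m-1$, suppose that $k_i$ has weight $t$ and $d(k_i,k)\le it/m$. Then $W_i:=W_{k_i}(t)$ is contained in $B$, and (3) gives

$$f\le t+mt\,|W_i|. \tag{5}$$

If no member of $W_i$ has weight $t$, then all of them have weight at least $mt$. In that case $f\le w(W_i\cup\{k_i\})$, which proves the claim. Otherwise, let $k_{i+1}$ be the *earliest* member of $W_i$ of weight $t$, and continue.

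If all $m$ steps are completed, averaging (5) gives

$$f\le t+t\sum_{i<m}|W_i|.$$

A member of $W_i$ of weight $t$ arrives before $k_i$ and no earlier than $k_{i+1}$, so it lies in only one of these sets. Any other member lies in at most $m$ of them and has weight at least $mt$. Customer $k$ lies in none. The right side is therefore at most $w(B)$, and the claim follows.

Open this facility. Every member of $B$ now has an open facility within $3t$, so by (4) it belongs to no later set $B$. The new facilities thus cost at most $w(S)$ in total, and

$$P(S)\le P(T)+w(S)+4w(S\setminus T)\le(m+1)P(T)+5\,p(S\setminus T,S).\qquad∎$$

**Theorem 3.** *Metric facility location with online customer selection has a deterministic $O(\sqrt{\log N/\log\log N})$-competitive algorithm.*

*Proof.* Corollary 1 gives the ratio $m+1+\sqrt{5(\log_mN+2m^2)}$. Take $m=\lceil(\log N)^{1/3}\rceil$. ∎

### 4.2. Economic Lot Sizing

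Customer $k$ has a due date $x_k$. An order may be placed in any period at cost $K>0$. Holding costs $h>0$ and backlogging costs $b\in(0,\infty]$ per unit and period. Let $\theta=\max\{b/h,h/b\}$.

After scaling costs, and reversing time if necessary, we may assume that $h=1$ and $b=\theta$. An order at time $s$ then serves date $x$ at cost

$$d(s,x)=\begin{cases}x-s,&s\le x,\\ \theta(s-x),&s>x.\end{cases}$$

This function satisfies the directed triangle inequality. With $\lambda=\log N$, define

$$\Psi(N,\theta)=\begin{cases}\sqrt{\lambda/\log(2\lambda/\theta)},&1\le\theta\le\lambda,\\[2pt] \min\{(\theta\lambda)^{1/4},\ \lambda/\log\lambda\},&\lambda<\theta\le\infty.\end{cases}$$

For finite $\theta$, we use the prices (3) with $f_k(t)=K$ and $d(z,k)=d(x_z,x_k)$.

**Lemma 5.** *These prices are $(m+1,5)$-recovering. For every integer $D\ge1$, they are $O\big(D(\log_mN+m)+m^2\theta/D\big)$-summable.*

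*Proof.* Repeat the proof of Lemma 4 with $f=K$. Read "$z$ has an open facility within $t$" as "an open order serves $z$ at cost at most $t$". Statement (4) and the inclusions $W_i\subseteq B$ need only the directed triangle inequality, and (5) is now (3) itself. The due dates of $B$ lie in $[x_k-t,\ x_k+t/\theta]$. Place the new order at the earliest of them. It serves every member of $B$ at cost at most $2t$, which is all that the rest of the proof uses.

For summability, take an order at time $s$ in an optimal solution for $T$. Define $d_k$ and $t_k$ for its customers as in Lemma 3. If $d_k\ge Dt_k/(m\theta)$, then $p(k,S)\le m^2\theta d_k/D$.

The other customers with $t_k=t$ have $|x_k-s|<Dt/(m\theta)$. They therefore fall into $2D$ intervals of length $t/(m\theta)$. Within one interval, $d$ is at most $t/m$ in both directions. As in Lemma 3, a nonempty interval forces $t<K$, and its customers pay less than $K+mt$. Summing over levels as before, these customers pay at most $K+2D(\log_mN+2+2m)K$. ∎

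For very large $\theta$ we use different prices.

**Lemma 6.** *For every $\theta\in[1,\infty]$ there is a nondecreasing submodular $G$ with $P\le G\le O(m+\log_mN)P$ on sets of at most $N$ customers.*

*Proof.* For each $j\ge0$, partition the time axis into intervals of length $Km^{-j-1}$, called $j$-cells. Let $n_S(I)$ count the customers of $S$ due in cell $I$, and set

$$G(S)=\sum_{j\ge0}\ \sum_{j\text{-cells }I}\min\{K,\ Km^{-j}n_S(I)\}.$$

Each term is nondecreasing and submodular.

Call a $j$-cell *full* if $n_S(I)\ge m^j$. In every full cell, place an order at the earliest due date. The term of that cell pays for the order. For a customer $k$, let $j$ be the largest index at which its cell is full. This index exists, since its $0$-cell is full and $S$ is finite. The holding cost of $k$ is at most $Km^{-j-1}$, which is its contribution to the term of its non-full $(j+1)$-cell. Hence $P\le G$.

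As $G$ is subadditive, it suffices to prove the upper bound for the customers of one optimal order, with service costs $d_k$. At index $j$, those with $d_k<Km^{-j-1}$ occupy at most three cells and contribute at most $\min\{3K,NKm^{-j}\}$. These amounts sum to $O(K(1+\log_mN))$. Any other customer contributes at most $Km^{-j}\le md_k$ at index $j$, and so at most $2md_k$ over all such indices. ∎

**Theorem 4.** *For every $\theta\in[1,\infty]$, economic lot sizing with online customer selection has a deterministic $O(\Psi(N,\theta))$-competitive algorithm. The implied constant is absolute.*

*Proof.* If $\theta\le\lambda$, put $u=2\lambda/\theta$, $m=\lceil u^{1/3}\rceil$ and $D=1$. Then $\log_mN\le3\lambda/\log u$ and

$$m^2\le m^2\theta\le8\lambda u^{-1/3}=O(\lambda/\log u).$$

Lemma 5 and Corollary 1 give the ratio $O(\sqrt{\lambda/\log u})$.

If $\lambda<\theta<\infty$, the choice $m=2$ and $D=\lceil\sqrt{\theta/\lambda}\,\rceil$ gives summability $O(\sqrt{\theta\lambda})$, and hence the ratio $O((\theta\lambda)^{1/4})$.

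For any $\theta$, Lemma 6 with $m=\lceil\sqrt\lambda\,\rceil$ and Corollary 2 give the ratio $O(\lambda/\log\lambda)$. ∎

### 4.3. Network Design

In *multi-commodity rent-or-buy* (MROB), we are given a connected undirected graph with positive edge lengths and a parameter $M\ge1$. Let $d$ be the shortest path distance, and let $\|F\|$ be the total length of an edge set $F$. Customer $k$ has terminals $s_k,s_k'$ at distance $\ell_k$. A solution buys a set $F$ at cost $M\|F\|$. It then routes each customer on a path, and pays as rent the length of the unbought edges of that path.

Steiner forest is the case $M=1$. Single-source rent-or-buy (SSROB) is the case in which every $s'_k$ is a fixed root. Rooted Steiner tree imposes both restrictions.

We take $M$ to be an integer, since rounding it up changes $P$ by a factor of at most 2. We ignore customers with $\ell_k=0$, who have price and cost zero. Terminals of different customers count as distinct even at the same vertex.

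Levels are now the numbers $2^j$, $j\in\mathbb Z$. A terminal $v$ of customer $k$ is *active* at level $t$ if $t\le\ell_k$. It is *sparse* at $t$ if it is active and fewer than $M$ predecessors of $k$ in $S$ have a terminal that is active at $t$ and within distance $t$ of $v$. Define

$$p(k,S)=\sum_{v\in\{s_k,s'_k\}}\ \sum_{t:\ v\text{ is sparse at }t}t.$$

**Lemma 7.** *These prices are $(2\lceil\log N\rceil+4)$-summable.*

*Proof.* Fix an optimal solution for $T$ with simple paths, and view edges as line segments. Let $\nu_t$ be the number of terminals of $T$ that are sparse at $t$. Assign to each of them the piece of its customer's path that starts at the terminal and has length $t/2$.

The two pieces of one customer do not overlap, because $t\le\ell_k$. No point lies in pieces of $M+1$ customers. Otherwise the corresponding terminals would be pairwise within $t$, and the last of them would not be sparse. Hence the cost of the solution covers the total length of the pieces, that is, $t\nu_t\le2P(T)$.

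Also $\nu_t\le2N$, and $\nu_t=0$ for $t>P(T)$. The levels $t\le P(T)/N$ thus contribute at most $4P(T)$, and at most $\lceil\log N\rceil$ other levels contribute. ∎

The next lemma lets each customer use at most one bought component.

**Lemma 8** (cf. [10])**.** *For every $T$ there are an edge set $F$ and numbers $u_k\ge0$, with $M\|F\|+\sum_{k\in T}u_k\le3P(T)$, such that each $k\in T$ satisfies one of the following:*

*(i) $u_k\ge\ell_k$;*

*(ii) some component of $F$ contains vertices $a_k,a_k'$ with $d(s_k,a_k)+d(s'_k,a'_k)\le u_k$.*

*Proof.* Let an optimal solution buy $E^*$, route $k$ on the simple path $Q_k$, and pay rent $o_k$ for it. Start with $F=\emptyset$, and process the customers in nonincreasing order of $\|Q_k\|$. Here we count only components of $F$ that contain an edge.

Suppose that $Q_k$ meets $j$ components of the current $F$. If $j=1$, set $u_k=\|Q_k\setminus F\|$. Then (ii) holds with the first and last vertices of $Q_k$ in that component. If $j\ne1$, set $u_k=\|Q_k\|$, so that (i) holds. In either case, then add $Q_k$ to $F$ with probability $1/M$.

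Consider the potential $2\|E^*\setminus F\|+L\cdot(\text{number of components of }F)$, where $L$ is the length of the path being processed. It starts at $2\|E^*\|$, stays nonnegative, and does not increase when $L$ changes. Adding $Q_k$ would lower it by

$$\Delta_k=2\|(Q_k\cap E^*)\setminus F\|+(j-1)\|Q_k\|.$$

We have $u_k\le\Delta_k+2o_k$ in every case:

- if $j=0$, then $\Delta_k=\|Q_k\|-2o_k$;
- if $j=1$, then $u_k\le\|(Q_k\cap E^*)\setminus F\|+o_k$;
- if $j\ge2$, then $\Delta_k\ge\|Q_k\|$.

The expected total decrease caused by additions is $\sum_k\mathbb E[\Delta_k]/M$, and it is at most $2\|E^*\|$. Hence $\mathbb E[\sum_ku_k]\le2P(T)$. Also $\mathbb E[M\|F\|]\le M\|E^*\|+\sum_ko_k=P(T)$. Some outcome therefore satisfies the claimed bound. ∎

**Lemma 9.** *These prices are $(579,52)$-recovering.*

*Proof.* Take $F$ and $u_k$ from Lemma 8, and give each terminal $v$ a *radius* $\sigma_v$. For a terminal of $S\setminus T$, the radius is the largest level at which it is sparse. For a terminal of $k\in T$, it is the largest level not exceeding $2u_k$. If no such level exists, the radius is $0$. Then

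$$\sum_v\sigma_v\le p(S\setminus T,S)+4\sum_{k\in T}u_k. \tag{6}$$

Let $n_t$ be the number of terminals of radius at least $t$. A terminal is *live* at $t$ if it is active at $t$ and $\sigma_v<t$. A live terminal of $S\setminus T$ is not sparse. So it has $M$ *witnesses*, namely terminals of earlier customers that are active at $t$ and within distance $t$ of it.

*Hubs.* We assign a vertex, its *hub*, to every terminal that is ever live.

If a terminal of $k\in T$ is live at $t$, then $2u_k<t\le\ell_k$, so (ii) holds. Its hub is the corresponding vertex $a_k$ or $a'_k$. This hub is within $t/2$ of the terminal, and it lies in a component of $F$ of length at least $\ell_k-u_k>t/2$.

A terminal of $S\setminus T$ of radius $0$ is its own hub. Every other terminal $v$ of $S\setminus T$ is treated at its first live level $t=2\sigma_v$, if it has one. We take levels in increasing order and terminals one at a time. If some terminal live at $t$ already has a hub within $2t$ of $v$, then $v$ adopts that hub. Otherwise $v$ is its own hub, and we call it a *founder* at level $t$.

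In all cases, a terminal that is live at $t$ lies within $2t$ of its hub.

*There are at most $n_{t/2}/M$ founders at level $t$.* Let $z$ be a witness of a founder $v$. If $\sigma_z\le t/4$, then $z$ is live at both $t/2$ and $t$. So $z$ already has a hub within $t$ of itself, and hence within $2t$ of $v$, which is impossible. All witnesses of $v$ therefore have radius at least $t/2$. Founders at level $t$ are more than $2t$ apart, so they share no witness.

*Clusters.* Link two terminals that are live at $t$ if they are within distance $2t$. Call the resulting components *$t$-clusters*.

*At most $n_t/M$ of the $t$-clusters contain no terminal of $T$.* In such a cluster, choose a terminal of the earliest customer. None of its witnesses is live, since a live witness would be an earlier member of the cluster. So all of them have radius at least $t$. Terminals chosen from different clusters are more than $2t$ apart, so they share no witness.

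*Buying.* First buy $F$. Then go through the levels in increasing order. At level $t$, whenever the hubs of two linked terminals are not yet connected, buy a shortest path between them. Its length is at most $6t$. At all sufficiently small levels, linked terminals and their hubs sit at one vertex, so nothing is bought. After level $t$, the hubs of each $t$-cluster are connected.

Just before level $t$, consider the components of the bought graph, including isolated vertices, that contain the hub of a terminal live at $t$. Each path bought at level $t$ reduces their number. By the adoption rule, such a hub belongs to a founder at level $t$, to a terminal live at $t/2$, or to a terminal of $T$ live at $t$. So each of these components contains one of the following:

- a founder at level $t$;
- the hubs of a $(t/2)$-cluster with no terminal of $T$;
- a component of $F$ of length greater than $t/4$.

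Let $e_t$ count the components of $F$ of length greater than $t/4$. At most $2n_{t/2}/M+e_t$ paths are bought at level $t$. All the paths together therefore cost at most

$$\sum_t6t\,(2n_{t/2}+Me_t)\le48\sum_v\sigma_v+48M\|F\|.$$

*Renting.* A customer $k\in T$ rents at most $u_k$. For $k\in S\setminus T$, let $t$ be the level with $t\le\ell_k<2t$. If both terminals of $k$ are live at $t$, then they are linked, so their hubs are connected. Each terminal $v$ then rents at most $4\sigma_v$ to reach its hub. Otherwise one terminal has $\sigma_v\ge t$, and renting a shortest path costs $\ell_k<2\sigma_v$. So the customers of $S\setminus T$ rent at most $4\,p(S\setminus T,S)$.

Adding these costs and using (6) and Lemma 8,

$$P(S)\le49M\|F\|+193\sum_{k\in T}u_k+52\,p(S\setminus T,S)\le579P(T)+52\,p(S\setminus T,S).\qquad∎$$

**Theorem 5.** *Rooted Steiner tree, Steiner forest, SSROB and MROB with online customer selection have deterministic $O(\sqrt{\log N})$-competitive algorithms.*

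*Proof.* Apply Corollary 1 with Lemmas 7 and 9. ∎

### 4.4. Running Time and Summary

The algorithms of Theorems 3–5 can be run in polynomial time. Each price is a linear combination of indicators of events of the form "at least $j$ members of a given set lie in $Z_{k-1}$". Dynamic programming gives the probability of such an event.

Only polynomially many events are needed:

- For (3), a positive price lies between $P(\{k\})/(mN)$ and $mP(\{k\})$, so $O(\log N)$ levels matter.
- In Lemma 6, no $j$-cell with $m^j>N$ is full, so these indices contribute a fixed geometric series.
- In Section 4.3, the set of possible witnesses of a terminal changes at $O(N)$ levels. The sums between these levels are geometric.

To keep bit lengths polynomial, round $c$ and each positive $q_k$ up to a power of two. Then $\min\{r_k,\pi_k\}\le q_k\pi_k\le2r_k$, so Theorem 1 and Corollary 1 lose only constant factors. Using a constant-factor approximation in the production phase also preserves the order of the ratios.

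The table compares our guarantees with those of [3], which assume that $N$ is approximately known. The lower bounds quoted from [3] are its Theorems 2 and 3. Every lower bound listed also holds for randomized algorithms.

| Problem | FairShare [3] | PartialPay | Matching lower bound |
|---|---|---|---|
| Facility location | $O(\sqrt{\log N})$ | $O(\sqrt{\log N/\log\log N})$ | [3] |
| Lot sizing, fixed finite $\theta$ | $O(\sqrt{\log N})$ | $O(\sqrt{\log N/\log\log N})$ | stated in [3]; Theorem 6 |
| Lot sizing, any $\theta\in[1,\infty]$ | no bound for $\theta=\infty$ | $O(\Psi(N,\theta))$ | Theorem 6 |
| Steiner tree, Steiner forest | $O(\log N)$ | $O(\sqrt{\log N})$ | [3] |
| SSROB, MROB | $O(\log N)$ | $O(\sqrt{\log N})$ | [3] |

## 5. Lower Bound for Economic Lot Sizing with Online Customer Selection

By Theorem 2, a lower bound for randomized algorithms follows from an adversary that only has to defeat a fixed price scheme.

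**Theorem 6.** *For all $N\ge16$ and $\theta\in[1,\infty]$, there are a finite horizon and lot sizing costs with $b/h=\theta$ for which every deterministic or randomized algorithm has competitive ratio $\Omega(\Psi(N,\theta))$ on inputs with at most $N$ customers. The implied constant is absolute.*

*Proof.* The facility location relaxation of uncapacitated lot sizing has no integrality gap, without backlogging [9] or with it [14]. The customer variables of an optimal dual solution for $S$ sum to $P(S)$, and they remain dual feasible for every $T\subseteq S$. So $P$ has a $1$-core. By Theorem 2(b), it suffices to show that a $\rho$-bounded scheme $p$ must have $\rho=\Omega(\Psi)$.

Let $J=\lfloor c_0\Psi\rfloor$ for a small absolute constant $c_0\le1$. We may assume that $J\ge2$, since otherwise the bound is trivial. Take $K=h=1$ and $b=\theta$, and put

$$\theta_0=\min\{\theta,J^3\},\qquad g=\lceil\theta_0/J^2\rceil,\qquad\mu=1+\lceil J^2/\theta_0\rceil,\qquad\Lambda=\lceil4g\theta_0\rceil.$$

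Starting from $x=0$ and $n=1$, build a sequence $S$ as follows.

1. Append a *group* of $n$ customers with due date $x-2/(\theta_0n)$.
2. If their total price is at least $1/J$, *keep* the group and move $x$ to its due date. If the number of kept groups is now a multiple of $g$, multiply $n$ by $\mu$.
3. If their total price is less than $1/J$, *discard* the group and multiply $n$ by $\Lambda$.
4. Stop once $J^2$ groups have been kept or $J$ have been discarded. Otherwise return to Step 1.

The sequence $S$ contains all the groups. Let $T$ be the union of the kept ones.

After any state $(x,n)$, the group size grows by a factor of at least $\mu\ge2$ with every $g$ kept groups. Summing a geometric series,

$$\text{all later due dates lie in }[\,x-4g/(\theta_0n),\ x\,]. \tag{7}$$

Every possible date is thus a bounded multiple of $1/(\theta_0\Lambda^J\mu^{J^2})$. Taking this unit as one period gives a finite horizon that does not depend on $p$.

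*The right side of (2).* At most $J$ groups are discarded, so $p(S\setminus T,S)\le1$. Serve $T$ with one order at the final value of $x$. A kept group of size $n$ is followed by at most $g-1$ kept groups before the size is multiplied by $\mu$. By (7), the holding cost of this group is at most

$$\frac{2(g-1)+4g/\mu}{\theta_0}\le\frac8{J^2}.$$

For the last inequality, note that $g=1$ and $\mu\theta_0\ge J^2$ if $\theta_0\le J^2$, while $\mu=2$ and $g\le2\theta_0/J^2$ otherwise. Hence $P(T)\le9$, and the right side of (2) is at most $10\rho$.

*The left side of (2).* If $J^2$ groups are kept, then $p(S,S)\ge J$.

Otherwise $J$ groups are discarded. Consider one of them, of size $n$ and date $y$, and a later one, of size $n'$ and date $y'$. Step 3 and (7) give $n'\ge\theta_0n$ and $y'\ge y+1/(\theta_0n)$. An order that serves the first group at unit cost below $1/(2n)$ is placed before $y+1/(2\theta_0n)$. An order that serves the second at unit cost below $1/(2n')$ is placed after that time. So in any solution, each discarded group either incurs a service cost of at least $1/2$ or can be assigned an order of its own. Thus $P(S)\ge J/2$.

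In both cases, (2) gives $\rho\ge J/20$, provided that $|S|\le N$.

*The number of customers.* We have $|S|\le(J^2+J)\Lambda^J\mu^{J^2/g}$ and $\Lambda\le4J^4$. Hence

$$\log|S|\le O(J\log J)+(J^2/g)\log\mu.$$

Since $\Psi=O(\lambda/\log\lambda)$, the first term is $O(c_0\lambda)$.

If $\theta\le\lambda$, then $\mu\le2+\lambda/\theta\le(2\lambda/\theta)^2$, so the second term is at most $2c_0^2\lambda$.

If $\theta>\lambda$, then $J^2\le\theta_0$ and $\mu=2$, so the second term is at most $J^4/\theta_0\le J+c_0^4\lambda$.

For small enough $c_0$ we obtain $\log|S|\le\lambda$, as required. ∎

## 6. Conclusion

For subadditive production costs, inequality (2) determines the best deterministic competitive ratio of an online selection problem within a factor of 2. Cross-monotonic, budget balanced cost shares are one way to satisfy it. Prices that give up budget balance do better, and they attain the optimal order in all six main applications of [3]. The leading constants remain open. So does the question of when the prices of Theorem 2 can be computed efficiently.
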